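# Sex, Mutation and Memory: Survival in Dynamic Environments is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two genes of a haploid sexual population evolve by multiplicative weight updates in a coordination game. Mehta, Panageas, Piliouras, Tetali and Vazirani showed that in a Markovian environment such a population dies out without mutation. They gave a sufficient condition for survival with mutation, and asked which states are then stable.

We show that mutation can turn the population into an error-correcting memory. With $n$ alleles per gene there can be $2^{n^{\Omega(1)}}$ stable states, against at most $n$ without mutation. A cycle of three seasons can drive the population through any space-bounded computation, and consequently deciding survival is PSPACE-complete. The hardness holds under weak selection, adversarial noise, arbitrarily slow environmental change and any positive recombination rate. It disappears if any one of sex, mutation or change is removed. We also give a stability criterion for all fitness matrices, and prove that robustly stable states are always far apart, as the words of a code are.

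## 1 Introduction

Which populations survive a changing environment? For asexual populations the dynamics is linear, and the answer is the sign of a Lyapunov exponent that can be estimated by simulation [FK60, WVA05]. Sex makes the dynamics nonlinear. Under weak selection, the allele frequencies of a haploid organism with two genes follow the *Multiplicative Weight Update* (MWU) algorithm in a coordination game [CLPV14].

Mehta et al. [MPPTV17] added mutation to this model and let the fitness matrix change according to a Markov chain. Assuming that no genotype is viable on average, they proved that the population dies out without mutation. With mutation it survives with positive probability, provided that change is slow and nearly all alleles do well against a uniformly random partner.

Two questions remain. When exactly does a population with mutation survive? And, as asked in [MPPTV17], what are its stable states? One would expect simple answers. There are only $n^2$ genotypes, each environment has a potential function, and without mutation every stable state is monomorphic. We show that the answers are not simple.

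**Informal Theorem 1:** Deciding whether a two-gene sexual population with mutation survives is PSPACE-complete. This holds even with three fitness matrices, weak selection, arbitrarily slow change, and an outcome that no small noise can alter.

So there is no efficient survival criterion unless P = PSPACE. All three ingredients of the model are needed for this. In a static environment the problem is in P, without sex it is in BPP, and without mutation the population always dies.

*Memory in static environments:* A population can run a long computation only if it can store many bits while it waits for the environment to change. Without mutation it has at most $n$ stable states [MPP15]. With mutation but without sex it has exactly one, by the Perron–Frobenius theorem. The combination behaves very differently.

**Informal Theorem 2:** Under a fixed fitness matrix, sexual evolution with mutation can have $2^{n^{\Omega(1)}}$ asymptotically stable fixed points. Each withstands inverse-polynomial noise forever, and each spreads the population almost uniformly over $\Omega(n)$ alleles of both genes.

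The fixed points solve $2n$ cubic equations, so by the Milnor–Thom bound at most $2^{O(n)}$ of them are isolated. Ours are the words of an error-correcting code, and our last result explains why.

*Stability in general:* We attach to each fixed point a number, its *gain*, which compares the feedback between the two genes with the damping caused by mutation.

**Informal Theorem 3:** A fixed point is stable if its gain is below $1$, and is not if its gain exceeds $1+O(\mu)$, where $\mu$ is the total mutation rate. Two fixed points with gains at most $1-\gamma$ have relative squared distance at least $\gamma$.

Thus a robust memory cannot be a bank of many small independent switches. Changing one stored bit must change a constant fraction of the state.

**Organization of the paper.** Section 2 discusses earlier work, Section 3 defines the model, and Section 4 outlines the proofs. Theorems 3, 2 and 1 are stated formally and proved in Sections 5, 6 and 7. Section 8 discusses the assumptions. Proofs omitted from the text are in the Appendix.

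## 2 Related Work

The link between sexual evolution and MWU is due to Chastain et al. [CLPV14], building on Nagylaki [Nag93]. Loss of diversity at two haploid loci without mutation is studied in [MPP15, PF20]. With three or more loci, constant selection can maintain diversity [X26]. Mutation and recombination together are known to produce bistability [BBN96, PK11]. We know of no earlier superpolynomial lower bound on the number of stable states of two haploid genes.

Hardness results for evolution have relied on diploid fitnesses [MPPY16], on many loci [Kaz13], or on spatial structure [ICN15]. Replicator dynamics in general matrix games is Turing complete [AFP23], but that simulation uses arbitrary payoffs and unbounded precision. Noise restricts a dynamical system to space-bounded computation [BSR15]. Here there are two genes, the population is well mixed, the genes have identical interests, and every step may be perturbed.

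The closest precedent for our memory is the work of Chaudhuri and Fiete [CF19], who obtain exponentially many attractors in Hopfield networks from expander codes. Their neurons saturate, whereas allele frequencies are limited only by one normalization per gene. Our stability argument is different and needs a much stronger expander. The code we use is due to Mao [Mao26], who built it to obtain abelian Cayley high-dimensional expanders of polylogarithmic degree. Representing local assignments by vertices and contradictions by edges goes back to [FGLSS96]. Section 5 uses the Heinz inequality and the geometric mean of quadratic forms [And79].

## 3 Preliminaries

**Notation:** $\Delta$ is the product of two probability simplices on $n\ge2$ coordinates. Unlabelled norms are Euclidean or operator norms. The coordinatewise minimum of $x$ and $x'$ is $x\wedge x'$.

### 3.1 Dynamics: Discrete Replicator Dynamics with Mutation

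Let $W$ be a positive $n\times n$ fitness matrix and $(x,y)\in\Delta$ the allele frequencies. The mean fitness is $\Phi=x^TWy$. Each allele mutates to each other allele with probability $\tau$, where $0<\mu:=n\tau<1$. One generation is the map $f(x,y)=(x^+,y^+)$ given by

$$x_i^+=(1-\mu)\,x_i\frac{(Wy)_i}{\Phi}+\tau,\qquad y_j^+=(1-\mu)\,y_j\frac{(W^Tx)_j}{\Phi}+\tau .\tag{1}$$

The function $P=\Phi^{1-\mu}\prod_ix_i^\tau\prod_jy_j^\tau$ is a potential [MPPTV17]. In the interior of $\Delta$,

$$\ln P(x^+,y^+)-\ln P(x,y)\ \ge\ \mathrm{KL}(x^+\|x)+\mathrm{KL}(y^+\|y).\tag{2}$$

To see this, apply Jensen's inequality to $\ln(\Phi^+/\Phi)$ with weights $x_iW_{ij}y_j/\Phi$, and use (1). The fixed points of $f$ are exactly the interior critical points of $P$ on $\Delta$.

### 3.2 Our model

As in [MPPTV17], the environment is an ergodic Markov chain that changes state with probability at most $p$ per generation. State $e$ has fitness matrix $W^e$ and stationary probability $\pi_e$. The standing assumptions there are that each $W^e$ has distinct entries and that no genotype is viable on average:

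$$\prod_e (W^e_{ij})^{\pi_e}<1\quad\text{for all } i,j.\tag{3}$$

The population size $N^t$ is multiplied by the mean fitness in each generation. The population is extinct once $N^t<1$.

**Definition 3.1.** A *$\delta$-orbit* is a sequence of states in $\Delta$ and of sizes $N^t$ with the following property. Each new frequency is within $\delta$ of the value given by (1), and each ratio $N^{t+1}/N^t$ is within $\delta$ of the current mean fitness.

The errors may be chosen by an adversary. We take $\delta$ smaller than $\tau/2$ and than every fitness. Then every run of the noisy dynamics of [MPPTV17] is a $\delta$-orbit, because its rule for deleting frequencies below $\delta$ never applies.

**Definition 3.2.** An instance of SURVIVAL consists of the chain, the matrices $W^e$, the initial environment, frequencies and size, and numbers $\tau,\delta,\beta>0$. The matrix entries and $\tau,\delta,\beta$ are fractions written in unary, and all other numbers are in binary. The task is to decide which of the following holds, given that one does.

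* *Survival:* almost surely, every $\delta$-orbit has $N^t\ge1$ for all $t$, and $\liminf\frac1t\ln N^t\ge\beta$.
* *Extinction:* almost surely, every $\delta$-orbit has $\limsup\frac1t\ln N^t\le-\beta$.

## 4 Overview of proofs

*Storing a codeword.* An allele names a parity check together with an assignment that satisfies it. Two alleles are incompatible if they disagree on a variable. The alleles that agree with a given codeword, which we call *residents*, are mutually compatible. Selection among them is therefore indifferent to their proportions.

Mutation acts on these proportions in two opposite ways. It feeds all residents equally, which pulls them towards the uniform distribution. It also keeps the wrong alleles present at low frequency. When a resident becomes rarer, the alleles that contradict it are selected against less, become more common, and make it rarer still. Both effects are of order $\tau$, so taking $\tau$ small does not decide between them. To first order they are $-I$ and $A^TA$, for an averaging matrix $A$ of the code. On a strong enough expander the first one wins.

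*Computing.* We use one block of alleles for each control state of a machine, and color the blocks with three colors. Each season gives an additive advantage to one color. The costs between blocks are chosen so that the only alleles able to invade are those encoding the next configuration. They sweep through the population, and the memory then corrects the errors made during the sweep. Blocks of halted states have lower fitness, so the population survives exactly when the machine runs forever.

*Distance between stable states.* The gain is the norm of $W$ in a metric that depends on the fixed point. Two fixed points force this norm to be at least $1$ in an intermediate metric, and interpolation bounds it by the two gains.

## 5 Stability: Dynamics with Mutation in Fixed Environments

At a fixed point put $\theta=\tau\Phi/(1-\mu)$. Then (1) reads

$$(Wy)_i=\frac\theta\tau-\frac\theta{x_i},\qquad (W^Tx)_j=\frac\theta\tau-\frac\theta{y_j}.\tag{4}$$

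**Definition 5.1.** The *gain* of the fixed point is

$$G=\frac1\theta\max\Big\{\sum_{i,j}a_ix_iW_{ij}y_jb_j\ :\ \|a\|=\|b\|=1,\ \ \sum_ia_ix_i=\sum_jb_jy_j=0\Big\}.$$

The *relative squared distance* of positive vectors $x,x'$ is $\rho(x,x')=\|x-x'\|^2/\|x\wedge x'\|^2$.

For two fixed points $(x,y)$ and $(x',y')$, we mark the quantities of the second with a prime. Put $\zeta=x-x'$ and $\eta=y-y'$, and let $|\zeta|_*^2=\sum_i\zeta_i^2/(x_ix_i')$ and $|\eta|_*^2=\sum_j\eta_j^2/(y_jy_j')$.

**Lemma 5.2.** $(\zeta^TW\eta)^2\le GG'\,\theta\theta'\,(1+\rho(x,x'))(1+\rho(y,y'))\,|\zeta|_*^2\,|\eta|_*^2.$

**Theorem 5.3 [Main 3].** Let $W$ be any positive matrix.

1. A fixed point with $G<1$ is asymptotically stable. An asymptotically stable fixed point has $G\le\frac{1+\mu}{1-\mu}$.
2. Distinct fixed points satisfy $GG'(1+\rho(x,x'))(1+\rho(y,y'))\ge1$. In particular, if $G,G'\le1-\gamma$, then $\rho(x,x')\ge\gamma$ or $\rho(y,y')\ge\gamma$.

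*Proof.* By (4), the second derivative of $\ln P$ in the tangent direction $((a_ix_i)_i,(b_jy_j)_j)$ is

$$\tau\Big[\frac2\theta\sum_{i,j}a_ix_iW_{ij}y_jb_j-\|a\|^2-\|b\|^2-\frac{\tau}{1-\mu}\Big(\sum_ia_i+\sum_jb_j\Big)^2\Big].$$

If $G<1$, this form is negative definite. The point is then an isolated fixed point and a strict local maximum of $P$, so it is asymptotically stable by (2) and Lyapunov's theorem. Conversely, an asymptotically stable point is a local maximum of $P$. Evaluating the form at the maximizers in Definition 5.1 gives $2G\le2+4n\tau/(1-\mu)$. This proves part 1.

For part 2, let $\alpha=\sum_i(x_i'/x_i-1)+\sum_j(y_j'/y_j-1)$, and define $\alpha'$ by exchanging the two points. Then $\alpha+\alpha'=|\zeta|_*^2+|\eta|_*^2>0$. By (4), $2\Phi=\theta(2/\tau-2n)$ and

$$0<x'^TWy+x^TWy'=\theta(2/\tau-2n-\alpha)=\theta'(2/\tau-2n-\alpha').$$

Hence $2\zeta^TW\eta=\theta\alpha+\theta'\alpha'$. Assume without loss of generality that $\theta\ge\theta'$. The display gives $\alpha\ge\alpha'$, and so $\alpha>0$. Therefore

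$$2\zeta^TW\eta-\sqrt{\theta\theta'}\,(\alpha+\alpha')=(\sqrt\theta-\sqrt{\theta'})(\sqrt\theta\,\alpha-\sqrt{\theta'}\,\alpha')\ge0 .$$

Thus $\zeta^TW\eta$ is positive and at least $\sqrt{\theta\theta'}\,|\zeta|_*|\eta|_*$. Lemma 5.2 completes the proof. ∎

## 6 Memory: Exponentially Many Stable States

### 6.1 The code

The following lemma is Mao's construction [Mao26], in the form we need. The Appendix gives a short proof.

**Lemma 6.1.** For every $m\ge2$ one can construct in time $m^{O(1)}$ a set $V$ of variables, a list of $M$ three-element subsets of $V$ called *checks*, and a linear map $E:\mathbb F_2^m\to\mathbb F_2^V$, such that:

1. Every $E(u)$ has even parity on every check.
2. There are variables $v_1,\dots,v_m$ with $E(u)_{v_k}=u_k$ for all $u$ and $k$.
3. Every variable lies in the same number $D$ of checks.
4. The walk that moves from a variable to a random other variable of a random check containing it has second eigenvalue at most $1/10$.

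Define a $3M\times M$ matrix $A$ as follows. Its columns are the checks. It has one row $j$ for each check and each pair $\{v,v'\}$ of variables in that check, and

$$A_{jc}=\frac{\mathbf 1[v\in c]+\mathbf 1[v'\in c]}{2D}.$$

The rows of $A$ sum to $1$ and its columns sum to $3$.

**Lemma 6.2.** If $\sum_c\xi_c=0$, then $\|A\xi\|^2\le\frac23\|\xi\|^2$.

### 6.2 The fitness matrices

A *program* on $m$ bits has a finite set $Q$ of states. Each state $q$ has a color $\mathrm{col}(q)\in\mathbb Z_3$, a level $\ell_q\in\{\frac12,1\}$ and an address $k_q\le m$. For each bit $b$ it has a successor $q_b$ and a vector $d_{q,b}\in\mathbb F_2^m$. The two successors are distinct and have color $\mathrm{col}(q)+1$, so $|Q|\ge6$. The configuration $(q,u)$ is followed by $(q_b,\,u+d_{q,b})$, where $b=u_{k_q}$.

Both genes have the same alleles. An allele is a triple $(q,c,\sigma)$, where $c$ is a check and $\sigma$ is one of the four even-parity assignments to $c$. Thus $n=4M|Q|$. The alleles with first entry $q$ form *block* $q$ and have the color of $q$.

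We use the following parameters, where $C_0$ is a sufficiently large absolute constant.

| Symbol | Value | Interpretation |
|---|---|---|
| $\omega$ | any number in $(0,n^{-C_0}]$ | radius of a memory state |
| $\kappa$ | $\omega^2$ | initial advantage of invaders |
| $\varepsilon$ | $\omega^{10}$ | ratio of mutation to selection |
| $s$ | any number in $(0,\varepsilon^2]$ | strength of selection |
| $\tau,\ \delta$ | $s\varepsilon,\ \ s\varepsilon^2$ | mutation probability, noise |
| $L,\ T_0$ | $\omega^{-3},\ \ \lceil L/s\rceil$ | $T_0$ generations suffice for a sweep |

We write $O^*(X)$ for a quantity of absolute value at most $n^CX$, where $C$ is an absolute constant independent of $C_0$. So $O^*(\omega^{k+1})$ is negligible compared with $\omega^k$.

Measure disagreement by

$$\mathrm{dis}\big((c,\sigma),(c',\sigma')\big)=\frac M{3D}\,\big|\{v\in c\cap c':\sigma_v\ne\sigma'_v\}\big|.$$

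For each $q$, fix a check $c_q$ containing $v_{k_q}$. Define a symmetric cost matrix $K$. For $i=(q,c,\sigma)$ and $j=(q',c',\sigma')$:

* If $q'=q$, then $K_{ij}=6\,\mathrm{dis}((c,\sigma),(c',\sigma'))$.
* If $q'=q_b$, then
$$K_{ij}=K_{ji}=\ell_{q'}-\kappa+6\kappa\,\mathrm{dis}\big((c,\sigma+E(d_{q,b})|_c),(c',\sigma')\big)+2\kappa M\cdot\mathbf 1\big[c=c_q,\ \sigma_{v_{k_q}}\ne b\big].$$
* If $q\ne q'$ and neither is a successor of the other, then $K_{ij}=3$.

There are three *seasons* $e\in\mathbb Z_3$. For $i$ in block $q$, let $h^e_i$ be $\ell_q$, $0$ or $-1$ according as $\mathrm{col}(q)$ is $e$, $e-1$ or $e+1$. Let $W^e$ be any matrix whose entries are within $\delta$ of

$$1+s\big(h^e_i+h^e_j-K_{ij}-\tfrac32\big).\tag{5}$$

The slack allows the entries to be distinct. Note that the seasons in (5) change only additive effects.

Let $z$ be the frequency vector of either gene, and let a tilde mark quantities of the other gene. Expanding (1), every step of a $\delta$-orbit in season $e$ satisfies

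$$z_i^+=z_i\big(1+s(g_i-\bar g)\big)+s\varepsilon+O^*(s\varepsilon^2),\tag{6}$$

where $g_i=h_i^e-(K\tilde z)_i$ is the *payoff* of allele $i$ and $\bar g=\sum_iz_ig_i+n\varepsilon$. Since $0\le K_{ij}\le6M\le n/4$, we have $|g_i-\bar g|\le n/2$. Hence (6) preserves the bound $z_i\ge\varepsilon/n$, which will hold on all orbits below.

### 6.3 Holding a configuration

The *residents* of $(q,u)$ are the $M$ alleles $(q,c,E(u)|_c)$. We call this set $R$ and index it by the checks $c$. The other $3M$ alleles of block $q$ are *wrong*. Each differs from $E(u)$ on exactly two variables of its check, and so indexes a row of $A$. From the definitions,

$$K=0\ \text{ on }R\times R,\qquad K_{cj}=4MA_{jc}\ \text{ for }c\in R\text{ and wrong }j.\tag{7}$$

Write the resident frequencies as $z_c=Z(1+\xi_c)/M$, where $Z$ is their total and $\sum_c\xi_c=0$. Let $\nu$ be the total frequency of nonresidents in both genes. For $i\notin R$, define the *deficit*

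$$F_i(\xi)=\ell_q-h_i^{\mathrm{col}(q)}+\frac1M\sum_cK_{ic}(1+\xi_c).$$

If $\|\xi\|\le\omega$, then $\frac12\le F_i(\xi)\le5$. For wrong $j$, (7) gives $F_j(\xi)=4(1+(A\xi)_j)$.

**Definition 6.3.** The region $\mathcal H(q,u)\subset\Delta$ consists of the states in which both genes satisfy

$$\|\xi\|\le\omega\qquad\text{and}\qquad\Big|\frac{z_i}\varepsilon-\frac1{F_i(\tilde\xi)}\Big|\le\omega^2\ \text{ for all }i\notin R.$$

The second condition says that nonresidents are at mutation–selection balance. The regions are nonempty, compact and pairwise disjoint.

**Lemma 6.4.** In season $\mathrm{col}(q)$:

1. No $\delta$-orbit leaves $\mathcal H(q,u)$.
2. Suppose all frequencies are at least $\varepsilon/n$, that $\nu\le\omega^6$, and that $\|\xi\|\le\omega/2$ in both genes. Then every $\delta$-orbit is in $\mathcal H(q,u)$ after $T_0$ generations, and $\nu=O^*(\omega^6)$ in the meantime.

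**Theorem 6.5 [Main 2].** For every $m\ge2$ there are $n=m^{O(1)}$, an $n\times n$ matrix $W$ with distinct entries, and $\tau,\delta\ge n^{-O(1)}$, for which (1) has at least $2^m$ asymptotically stable fixed points. Each has gain below $5/6$ and lies in its own region that no $\delta$-orbit leaves. In each, both genes are within $1/n$ in $\ell_1$ distance of a uniform distribution on $n/24$ alleles.

*Proof.* Take any program with six states, $\omega=n^{-C_0}$ and $s=\varepsilon^2$. Fix a state $q$ and let $W=W^{\mathrm{col}(q)}$. For each of the $2^m$ vectors $u$, the map $f$ sends $\mathcal H(q,u)$ into itself by Lemma 6.4. By (2), a maximizer $(x,y)$ of $P$ on this region is a fixed point. By Theorem 5.3, it remains to bound its gain.

Let $a,b$ be as in Definition 5.1. The constant and additive terms of (5) contribute nothing, the slack contributes at most $s\varepsilon^2$, and $\theta=s\varepsilon(1+O^*(s))$. So up to an error $O^*(\omega)$, we must bound $\varepsilon^{-1}|\sum a_ix_iK_{ij}y_jb_j|$.

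The constraint on $a$ gives $\sum_{c\in R}a_c=O^*(\omega)$, and likewise for $b$. We split the sum by the types of the two alleles.

* Two residents contribute $0$. Two nonresidents contribute $O^*(\varepsilon^2)$.
* If $j$ is outside block $q$, then $K_{cj}$ is independent of $c\in R$ up to $O^*(\kappa)$. These pairs contribute $O^*(\varepsilon\omega)$.
* If $j$ is wrong, then $x_cK_{cj}y_j=\varepsilon A_{jc}(1+O(\omega))$ by (7).

The same holds with the genes exchanged. Lemma 6.2 now gives

$$G\le\sqrt{2/3}\,\big(\|a_R\|\,\|b_{\rm wrong}\|+\|a_{\rm wrong}\|\,\|b_R\|\big)+O^*(\omega)\le\sqrt{2/3}+O^*(\omega)<\tfrac56 .\qquad∎$$

## 7 Changing Environment: Deciding Survival

### 7.1 Each season executes one instruction

**Lemma 7.1.** Let $(q,u)$ be followed by $(q',u')$, and let $R,R'$ be their sets of residents. Suppose a $\delta$-orbit is in $\mathcal H(q,u)$ when season $\mathrm{col}(q')$ begins. Then it is in $\mathcal H(q',u')$ from generation $2T_0$ onward, for as long as the season lasts. Before that, the total frequency outside $R\cup R'$ is $O^*(\omega^6)$.

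**Theorem 7.2 [Main 1].** SURVIVAL is PSPACE-complete. For every fixed rational $p\in(0,1)$, it is PSPACE-hard on instances with switching probability $p$ that satisfy (3) and use only three matrices, each with distinct entries in $[1-\frac1n,1+\frac1n]$.

*Proof. Hardness.* It is PSPACE-hard to decide whether a deterministic Turing machine, confined to a given binary tape of $m$ cells, ever halts. We turn the machine into a program. A state records the machine's control state, its head position, the last bit read, and the time modulo $3$. The address is the head position, and $d_{q,b}$ rewrites that cell. Recording the last bit makes the two successors distinct. After halting, the program stays among halted states. These have level $\frac12$, and all other states have level $1$.

Apply Section 6.2 with $\omega=n^{-C_0}$ and $s=\varepsilon^2$. Choose the entries of each $W^e$ to be distinct multiples of $\delta/n^2$. Put $T=30T_0$.

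The Markov chain is a directed cycle of $3T$ states. It advances with probability $p$ and otherwise stays where it is. The three consecutive thirds of the cycle carry $W^0$, $W^1$ and $W^2$. So the seasons come in cyclic order, and each lasts at least $T$ generations and almost surely ends. The stationary distribution is uniform and $\sum_eh_i^e\le0$, so (3) follows from (5).

Let $(q,u)$ be the initial configuration. Start at the beginning of season $\mathrm{col}(q)+1$, at the point of $\mathcal H(q,u)$ with $\xi=0$ and $z_i=\varepsilon/F_i(0)$ for $i\notin R$. Put $N^0=2^{15L}$ and $\beta=s/5$. The instance has polynomial size. By Lemma 7.1 and induction, on every $\delta$-orbit each season performs exactly one step of the program.

Consider a season that leads to the state $q'$. On the pairs of alleles from $R\cup R'$, the bracket in (5) equals $-\frac32$, $\kappa-\frac32$ or $2\ell_{q'}-\frac32$. So in each of the first $2T_0$ generations, $\ln N^t$ changes by at most $2s$ in absolute value. In each later generation it changes by $(2\ell_{q'}-\frac32)s$, up to an error of $s/10$.

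Suppose $\ell_{q'}=1$. The first $t$ generations of the season then raise $\ln N^t$ by at least $0.4st-4.8sT_0$. This is always at least $\beta t-5sT_0$, and it is at least $\beta t$ when $t\ge T$. If $\ell_{q'}=\frac12$, the same bounds hold for the decrease of $\ln N^t$.

If the machine never halts, then $\ln N^t\ge\ln N^0+\beta t-5sT_0\ge\beta t$ for all $t$, which is Survival. If it halts, then all seasons from some point on have level $\frac12$, which gives Extinction.

*Membership.* Round each step of (1) to a fixed grid in $\Delta$ of mesh at most $\delta$. This is a $\delta$-orbit. Together with the environment, it forms a Markov chain with exponentially many states, whose transition matrix $S$ has entries computable in polynomial time. Give each state the reward $\ln\Phi$, computed to within $\beta/2$. By the promise, the sign of the expected long-run average reward is the answer.

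This average is determined by $\lim_{\lambda\uparrow1}(1-\lambda)(I-\lambda S)^{-1}$, and hence by the coefficients of determinants of matrices over $\mathbb Q[\lambda]$. These can be computed in space polylogarithmic in the size of $S$ [BCP83], which is polynomial space. ∎

### 7.2 Linkage

Equation (1) assumes that the two genes are reshuffled completely in every generation. The classical two-locus model instead tracks the matrix $\Pi$ of genotype frequencies, with marginals $x$ and $y$. Each generation applies selection, then recombination $\Pi\mapsto(1-r)\Pi+r\,xy^T$, then mutation at each gene.

**Corollary 7.3.** For every fixed recombination rate $r\in(0,1]$, deciding survival in the classical two-locus model is PSPACE-hard.

*Proof.* Use the same reduction with $s=\varepsilon^3/\lceil1/r\rceil$, starting from $\Pi=xy^T$. Selection changes $\Pi-xy^T$ by $O^*(s)$. Recombination multiplies this difference by $1-r$, and mutation multiplies it by $(1-\mu)^2$. So it is always $O^*(s/r)$.

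The difference has zero row and column sums, and $W_{ij}=1+O^*(s)$. Replacing $\Pi$ by $xy^T$ therefore changes the mean fitness and the next marginals by $O^*(s^2/r)\le\delta$. Hence the marginals and the population size form a $\delta$-orbit. ∎

### 7.3 Removing an ingredient

Without mutation, under (3) and their noise model, Mehta et al. prove extinction with probability one [MPPTV17]. The other two cases follow by standard arguments.

**Proposition 7.4.** With a single environment, SURVIVAL is in P. For asexual populations ($r=0$), the corresponding promise problem is in BPP.

## 8 Discussion on the Assumptions

**On the parameters.** Selection, mutation and noise are all inverse polynomial in $n$, so the hardness does not come from high-precision numbers. The polynomials are very large, and the exponent in $2^{n^{\Omega(1)}}$ is very small. The theorems describe what the model permits in the worst case, and make no claim about actual genomes. The initial frequencies are part of the input. The initial size $N^0$ has polynomially many digits, because the population shrinks while a sweep gets started. The noise is bounded, so Wright–Fisher sampling is not covered.

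**On the environments.** The chain has $3T$ states only in order to enforce a minimum season length. The proof applies to any cyclic schedule with that minimum, whether periodic, random or adversarial. Our instances satisfy (3). They do not satisfy the hypothesis on good and bad alleles under which [MPPTV17] prove survival. Theorem 7.2 shows that, unless P = PSPACE, that hypothesis cannot be replaced by an efficiently checkable condition that is both necessary and sufficient.

## 9 Conclusion and Open problems

Selection, recombination and mutation at two genes can store $n^{\Omega(1)}$ bits reliably, and seasons that change only additive effects can compute on those bits. Survival is therefore as hard to predict as any polynomial-space computation. Several questions remain.

* Can there be $2^{\Omega(n)}$ stable states? Our proof would give this from a code as in Lemma 6.1 with $M=O(m)$.
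* Does the hardness persist for chains with a constant number of states and $p\ge n^{-O(1)}$? Seasons would then sometimes end in the middle of a sweep.
* How many stable states does a random fitness matrix have?

## Appendix: Missing proofs

### A.1 Proof of Lemma 5.2

On the space $U$ of vectors with sum zero, consider the forms $B_0(v)=\sum_iv_i^2/x_i^2$ and $B_1(v)=\sum_iv_i^2/x_i'^2$. Choose a basis of $U$ in which they have matrices $I$ and $\Lambda^2$, with $\Lambda$ positive diagonal. Let $\bar B_x$ be the form with matrix $\Lambda$. Do the same for $y,y'$, obtaining $\Gamma$ and $\bar B_y$.

Let $Y$ be the matrix of the bilinear form $W$ in these bases. Definition 5.1 says that $\|Y\|=G\theta$ and $\|\Lambda^{-1}Y\Gamma^{-1}\|=G'\theta'$. The number $\|\Lambda^{-1/2}Y\Gamma^{-1/2}\|^2$ is the spectral radius of $\Lambda^{-1}Y\Gamma^{-1}Y^T$, so it is at most $GG'\theta\theta'$. Thus

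$$(\zeta^TW\eta)^2\le GG'\theta\theta'\,\bar B_x(\zeta)\,\bar B_y(\eta).$$

By symmetry between the genes, it suffices to show that $\bar B_x(\zeta)\le(1+\rho(x,x'))|\zeta|_*^2$. Computing in the diagonal basis gives

$$\bar B_x(\zeta)=\frac2\pi\int_0^\infty\min_{v\in U}\big[B_0(v)+t^{-2}B_1(\zeta-v)\big]\,dt .$$

Put $p_i=x_i^2+t^2x_i'^2$. Without the constraint $v\in U$, the minimum is $J(t)=\sum_i\zeta_i^2/p_i$, attained at $v_i^*=\zeta_ix_i^2/p_i$. The constraint adds $(\sum_iv_i^*)^2/H$, where

$$H=\sum_i\frac{t^2x_i^2x_i'^2}{p_i}\ \ge\ \frac{t^2}{1+t^2}\,\|x\wedge x'\|^2 .$$

Since $\sum_i\zeta_i=0$,

$$\sum_iv_i^*=\sum_i\zeta_i\Big(\frac{x_i^2}{p_i}-\frac1{1+t^2}\Big)=\frac{t^2}{1+t^2}\sum_i\frac{\zeta_i^2(x_i+x_i')}{p_i}.$$

Now $(x_i+x_i')^2\le p_i(1+t^{-2})$, so Cauchy–Schwarz gives $(\sum_iv_i^*)^2\le\frac{t^2}{1+t^2}J(t)\|\zeta\|^2$. The constrained minimum is therefore at most $(1+\rho(x,x'))J(t)$. Finally, $\frac2\pi\int_0^\infty J(t)\,dt=|\zeta|_*^2$. ∎

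### A.2 Proof of Lemma 6.1

We follow [Mao26], using principal minors in order to obtain the variables $v_k$ directly.

Let $\mathbb F=\mathbb F_{4096}$. For each length $N=63\cdot64^j$, there is a polynomial-time constructible linear code over $\mathbb F$, of dimension $k\ge N/30$, with the following property:

> Every nonzero vector in the span of the coordinatewise products of two codewords has at most $N/10$ zeros.

These are the one-point codes of degree $\lfloor N/20\rfloor$ on the Garcia–Stichtenoth tower, whose curves have genus at most $N/63$ [GS96, SAK+01]. Take the least such $N$ with $N/30\ge\log_2m$. Then $N=O(\log m)$.

Let $w_1,\dots,w_N\in\mathbb F^k$ be the columns of a generator matrix, chosen to include the unit vectors. Let $X$ be the span of the matrices $w_iw_i^T$. It contains all diagonal matrices, and $|X|\le|\mathbb F|^N=m^{O(1)}$.

Put $V=X\times\mathbb F^\times$. There is one check for each $Z\in X$, $i\le N$, $\alpha\in\mathbb F^\times$ and each triple of distinct $t_1,t_2,t_3\in\mathbb F$. Its variables are

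$$(Z+t_j\,w_iw_i^T,\ \lambda_j),\qquad\lambda_j=\alpha\sum_{l\ne j}t_l,\qquad j=1,2,3 .$$

The $\lambda_j$ are distinct and nonzero, and $\sum_j\lambda_j=\sum_j\lambda_jt_j=0$. Property 3 holds by symmetry.

Pad $u$ with zeros and view it as the truth table of a multilinear polynomial over $\mathbb F_2$ in $k$ variables. Replace each monomial $\prod_{l\in I}z_l$ by the principal minor of $Z$ indexed by $I$. This gives a function $P_u:X\to\mathbb F$ that depends linearly on $u$. A determinant is affine along every rank-one direction, so $P_u(Z+t\,w_iw_i^T)$ is affine in $t$.

Define $E(u)_{(Z,\lambda)}=\mathrm{Tr}(\lambda P_u(Z))$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. The two identities for the $\lambda_j$ give property 1. Fix $\lambda_0$ of trace $1$. The variables $(\mathrm{diag}(z),\lambda_0)$ with $z\in\{0,1\}^k$ read off the truth table, which gives property 2.

The walk moves $(Z,\lambda)$ to $(Z+t\,w_iw_i^T,\lambda')$, where $i$, $t\ne0$ and $\lambda'\ne\lambda$ are uniform and independent. It is the tensor product of a Cayley walk on $X$ and the walk on the complete graph on $\mathbb F^\times$. A nontrivial character of $X$ has the form $(-1)^{\mathrm{Tr}\,\phi}$ for a nonzero linear functional $\phi$. The vector $(\phi(w_iw_i^T))_i$ is nonzero and lies in the span of products of codewords, so it has at most $N/10$ zeros. The corresponding eigenvalue therefore lies in $[-\frac1{4095},\frac1{10}]$. The only nontrivial eigenvalue of the complete graph is $-\frac1{4094}$. Property 4 follows. ∎

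### A.3 Proof of Lemma 6.2

Let $S$ be the matrix of the walk and $J$ the variable–check incidence matrix, so that $JJ^T=D(I+2S)$. The vector $a=J\xi/D$ has sum zero, and $\|a\|^2\le1.2\,\|\xi\|^2/D$. Hence

$$\|A\xi\|^2=\sum_c\sum_{\{v,v'\}\subset c}\Big(\frac{a_v+a_{v'}}2\Big)^2=\frac D2\,a^T(I+S)\,a\le0.55\cdot1.2\,\|\xi\|^2\le\tfrac23\|\xi\|^2.\qquad∎$$

### A.4 Proof of Lemma 6.4

For $i\notin R$ put $w_i=z_i/\varepsilon$. Let $\psi$ be the maximum of $|w_i-1/F_i(\tilde\xi)|$ over the nonresidents of both genes. Then $\varepsilon\le\nu\le2n\varepsilon(2+\psi)$.

*Step 1: nonresidents.* Suppose that $\nu\le\omega$ and that $\|\xi\|\le\omega$ in both genes. Up to errors $O^*(\nu)$, the payoff of each resident and $\bar g$ both equal $\ell_q$, and a nonresident $i$ has payoff $\ell_q-F_i(\tilde\xi)$. So (6) gives

$$\xi^+=\xi+O^*(s\nu),\qquad w_i^+=w_i+s\big(1-F_i(\tilde\xi)w_i\big)+O^*\big(s\nu(1+w_i)\big).\tag{8}$$

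Since $F_i\ge\frac12$, the quantity $1/F_i(\tilde\xi)$ moves by $O^*(s\nu)$ in one step. The error terms add up to at most $O^*(s\nu)(3+\psi)\le O^*(s\varepsilon)+O^*(s\omega)\psi$. Therefore

$$\psi^+\le(1-s/4)\,\psi+O^*(s\varepsilon).\tag{9}$$

In particular, the condition $\psi\le\omega^2$ is preserved.

*Step 2: residents.* Now let the state lie in $\mathcal H(q,u)$, so that $\nu=O^*(\varepsilon)$. A resident has payoff $g_c=\ell_q-\varepsilon\varphi_c$, where $\varphi_c=\sum_{j\notin R}K_{cj}\tilde w_j$. By (6),

$$z_c^+=z_c\big(1-s\varepsilon(\varphi_c+\lambda)\big)+s\varepsilon+O^*(s\varepsilon^2),$$

where $\lambda=O^*(1)$ does not depend on $c$. Divide by the sum over $c$, and use $Z=1-O^*(\varepsilon)$. With $\bar\varphi=\frac1M\sum_c(1+\xi_c)\varphi_c$, we obtain

$$\xi_c^+=\xi_c-s\varepsilon\big[M\xi_c+(1+\xi_c)(\varphi_c-\bar\varphi)\big]+O^*(s\varepsilon^2).$$

The alleles outside block $q$ contribute to $\varphi_c$ a term that is independent of $c$, up to $O^*(\kappa)=O^*(\omega^2)$. A wrong allele $j$ has $\tilde w_j=\frac14(1-(A\xi)_j)+O(\omega^2)$. Using (7) and the column sums of $A$,

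$$\varphi_c=\text{const}-M(A^TA\xi)_c+O^*(\omega^2).$$

The vector $A^TA\xi$ has sum zero, so $\bar\varphi$ equals the same constant up to $O^*(\omega^2)$. Hence

$$\xi^+=\xi-s\varepsilon M\,(I-A^TA)\,\xi+O^*(s\varepsilon\omega^2).$$

By Lemma 6.2, $\|\xi^+\|\le(1-s\varepsilon M/3)\,\omega+O^*(s\varepsilon\omega^2)\le\omega$. Together with (9), this proves part 1.

*Step 3: entering the region.* In part 2 we start with $\psi\le2\omega^{-4}$. While the hypotheses of Step 1 hold, (9) preserves this bound, and so $\nu=O^*(\omega^6)$. By (8), $\xi$ then moves by $O^*(\omega^6L)=O^*(\omega^3)$ over $T_0$ generations. So the hypotheses of Step 1 hold throughout. At the end, (9) gives $\psi\le2\omega^{-4}e^{-L/4}+O^*(\varepsilon)\le\omega^2$. ∎

### A.5 Proof of Lemma 7.1

Write $e=\mathrm{col}(q')$ and $\ell=\ell_{q'}$. Let $\nu'$ be the total frequency outside $R\cup R'$ in both genes. The *spread* of a set of alleles in one gene is the logarithm of the ratio of its largest frequency to its smallest.

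By the definition of $K$, the cost is $0$ on $R\times R$ and on $R'\times R'$, and it is $\ell-\kappa$ on $R\times R'$. So in $\mathcal H(q,u)$ all alleles of $R'$ have the same deficit, whatever $\xi$ is. Initially, therefore, $R$ has spread $O(\omega)$, $R'$ has spread $O(\omega^2)$, and $\nu'=O^*(\varepsilon)$.

*Step 1: payoffs.* Suppose that $\nu'\le\omega^5$ and that all four spreads are at most $\ln2$. Fix one gene, and let $a\in[0,1]$ be the share of $R'$ within $R\cup R'$ in the other gene. All payoffs in this step are stated up to errors $O^*(\nu')$. The alleles of $R$ and $R'$ have payoffs

$$g_R=-a(\ell-\kappa),\qquad g_{R'}=\kappa+a(\ell-\kappa).$$

Hence $\kappa\le g_{R'}-g_R\le2\kappa(1-a)+2a$. We claim that every other allele has payoff at most $g_R$. By the bound on spreads, each allele of $R$ or $R'$ carries at least a $\frac1{2M}$ share of its set.

* An allele of color $e+1$ has payoff at most $-1$.
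* An allele of color $e-1$ has $h^e_i=0$, and costs at least $\ell-\kappa$ against every allele of $R'$.
* An allele of color $e$ whose block is not a successor of $q$ costs $3$ against both $R$ and $R'$. Its payoff is at most $-2$.
* Let $q''$ be the other successor of $q$. The resident at the check $c_q$ triggers the indicator term of $K$. So an allele of block $q''$ has average cost at least $\ell_{q''}$ against $R$, and cost $3$ against $R'$. Its payoff is at most $-2a$.
* A wrong allele $j$ of block $q'$ costs more than the alleles of $R'$ do. The excess is $4\kappa MA_{jc}$ against $c\in R$ and $4MA_{jc}$ against $c\in R'$. The rows of $A$ sum to $1$, so its payoff is at most $g_{R'}-2\kappa(1-a)-2a$.

In each case the payoff is at most $g_R$, which proves the claim.

*Step 2: the other alleles stay rare.* We have $\bar g\ge g_R-O^*(\nu')$. So (6) gives $\nu'^+\le\nu'+O^*(s(\nu'^2+\varepsilon))$, and $\nu'^2\le\varepsilon$ by assumption. Thus $\nu'=O^*(\varepsilon L)=O^*(\omega^7)$ during the first $T_0$ generations.

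Since $z_i\ge\varepsilon/n$, the error in (6) is a relative error $O^*(s\varepsilon)$. Within $R$, and within $R'$, one step therefore multiplies all frequencies by a common factor up to relative error $O^*(s\omega^7)$, and then adds $s\varepsilon$ to each. The addition cannot increase the spread. So each spread grows by $O^*(\omega^7L)=O^*(\omega^4)$ in total. By induction, the hypotheses of Step 1 hold for all $T_0$ generations.

*Step 3: the sweep.* In one gene, let $Z$ and $Z'$ be the total frequencies of $R$ and $R'$, and put $\chi=Z/Z'$. Then $1/Z'\le2(1+\chi)$. Since $g_{R'}-g_R\ge\kappa$, (6) gives

$$\chi^+\le(1-s\kappa/2)\,\chi+2s\varepsilon M/Z'\le(1-s\kappa/3)\,\chi+O^*(s\varepsilon).$$

Initially $\chi=O^*(1/\varepsilon)$, and $\kappa L=1/\omega$. So after $T_0$ generations $\chi=O^*(\varepsilon/\kappa)=O^*(\omega^8)$.

At that time the total frequency outside $R'$ is $O^*(\omega^7)\le\omega^6$. The spread of $R'$ is $O(\omega^2)$, so its profile $\xi$ has norm at most $\omega/2$. Lemma 6.4, applied to $(q',u')$, completes the proof. ∎

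### A.6 Proof of Proposition 7.4

*One environment.* After one step all frequencies are at least $\tau$. On the set where they are at least $\tau/2$, the function $\ln P$ has polynomially bounded range and Lipschitz constant. Iterate $f$, rounding to a sufficiently fine inverse-polynomial grid. By (2) and Pinsker's inequality, each step in which $f$ moves some coordinate by more than $\delta$ raises $\ln P$ by at least $\delta^2/4$. So in polynomial time we reach a point that $f$ moves by at most $\delta$. Staying there forever is a $\delta$-orbit, and the answer is Survival exactly when $\Phi>1$ at that point.

*No sex.* In each generation, the vector of genotype counts is multiplied by a matrix with entries between $\tau^2W_{\min}$ and $W_{\max}$. Put $\Theta=W_{\max}/(\tau^2W_{\min})$. In any product of such matrices, the column sums are within a factor $\Theta$ of each other. So the growth of $\ln N^t$ over a window of $T$ generations depends on the frequencies at the start of the window by at most $\ln\Theta$.

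By the ergodic theorem, the long-run growth rate is within $(\ln\Theta)/T$ of the expected growth per generation over one window, started from a stationary environment and uniform frequencies. Take $T=\lceil4(\ln\Theta)/\beta\rceil$ and estimate this expectation to within $\beta/4$ by sampling. The sign of the estimate decides the instance. ∎
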